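\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FIM}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{A Direct Proof of Exact Edge Rank in Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each edge of a fixed-basis Kolmogorov-Arnold Network (KAN) computes a linear
combination of fixed atoms.  Tavory and Feder proved that, under local
independence and nondegeneracy hypotheses, the kernel of the edge's Fisher
block is spanned by the coordinates of the atoms with zero effective exposure.
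Their proof rewrites the block as a Gram matrix under an effective measure and
then characterizes the kernel of that matrix.

We prove the same theorem, under the same hypotheses, without either step.
All scores on an edge share one scalar factor, and the proof tracks only the
event that this factor is nonzero.  It uses no lemmas, and it applies equally
to vector outputs and to the empirical Fisher matrix.  The short step that
invokes the hypotheses is retained from the original proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network can have parameter directions about which its data carry no
information.  These directions form the kernel of the Fisher information
matrix.  In a fixed-basis Kolmogorov-Arnold Network
(KAN)~\cite{liu2024kan}, the parameters of an edge are the coefficients of a
few fixed atoms, usually B-splines and possibly a sigmoid linear unit (SiLU).
Tavory and Feder~\cite{tavory2026} assign each atom an effective exposure,
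which weighs the data falling in its support by the sensitivity of the
likelihood to the edge.  Their main theorem~\cite[Thm.~4]{tavory2026} gives
conditions under which a direction on the edge is Fisher-null exactly when it
involves no exposed atom.

\bigskip

Their proof, the only one we know, starts from a matrix identity expressing
Fisher information through the predictor's Jacobian.  A change of measure
turns the edge block into a Gram matrix on the real line.  The kernel of this
matrix is identified with the combinations of atoms that vanish almost
everywhere, and both directions of the theorem are deduced from that criterion.

\bigskip

The Gram representation determines every entry of the block, but the theorem
asks only which directional scores are zero.  The score in any direction is a
product $\xi\,g(H)$, where $H$ is the edge input, $g$ is the corresponding
combination of atoms, and the scalar $\xi$ is the same for all directions.  It
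therefore suffices to ask whether the two factors can be nonzero together,
and the definition of the effective measure answers this directly.

\bigskip

\paragraph*{Contributions}
\begin{enumerate}
\item We prove the exact edge rank theorem at full strength from the
definitions, without a change of measure, a Gram representation, or a
preliminary description of the kernel.
\item We observe that the argument covers any differentiable loss, and that
the hypotheses can be omitted for the usual dictionaries when the effective
measure has no point masses.
\end{enumerate}

\bigskip

\paragraph*{Outline}
Section~\ref{sec:setting} contains the definitions and hypotheses.
Section~\ref{sec:nulls} states and proves the theorem and compares the two
proofs.  Section~\ref{sec:consequences} gives the two extensions, and
Section~\ref{sec:conclusion} discusses earlier work and limitations.

\section{Edge Scores of Fixed-Basis KANs}
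\label{sec:setting}

The setting is that of~\cite{tavory2026}.  We work with one edge throughout
and omit its label.

\subsection{Fisher block and exposure}

Let $\eta=\eta_\theta(X)$ be the scalar output of a fixed-basis KAN on the
input $X\sim P_X$.  The chosen edge has measurable atoms
$b_1,\ldots,b_G:\R\to\R$, input $H=H(X)$, and output
\[
u=\sum_{i=1}^G\theta_i\,b_i(H).
\]
The network is feed-forward, so $H$ does not depend on
$\theta_1,\ldots,\theta_G$, and these coefficients affect $\eta$ only
through~$u$.  Put $W=\partial\eta/\partial u$, a function of~$X$.

Given $X$, the response $Y$ has density $q_\eta$ from a regular scalar family.
Write $s(y;\eta)=\partial_\eta\log q_\eta(y)$ and
$w(\eta)=\E_{Y\sim q_\eta}[s(Y;\eta)^2]$.  The score vector $S\in\R^G$ and the
Fisher block of the edge are
\[
S_i=\frac{\partial}{\partial\theta_i}\log q_{\eta_\theta(X)}(Y),
\qquad
\FIM=\E[SS^\top].
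\]
As is implicit in~\cite{tavory2026}, the derivatives exist almost surely and
$\FIM$ is finite.  The \emph{effective measure} and the \emph{effective
exposures} are
\begin{equation}
\label{eq:nu}
\nu(B)=\E\!\left[w(\eta)W^2\,\mathbf 1\{H\in B\}\right],
\quad
\rho_i=\nu(\supp b_i),
\end{equation}
where $\supp b_i$ is the closure of $\{b_i\ne0\}$.  Atom $i$ is
\emph{exposed} if $\rho_i>0$.

\subsection{Hypotheses}

A \emph{knot interval} is a nonempty open interval between consecutive terms
of a fixed nondecreasing knot sequence.  An atom is \emph{active} on a knot
interval if it is not identically zero there.
\begin{itemize}
\item[(L)] On each knot interval, the active atoms are linearly independent.
\item[(N1)] For each exposed atom there is a knot interval $J$ with
$\nu(J)>0$ on which it is active.
\item[(N2)] If $J$ is as in (N1) and a linear combination $g$ of atoms is not
identically zero on $J$, then $\nu(J\cap\{g\ne0\})>0$.
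\end{itemize}
Condition (L) is the local linear independence assumed in~\cite{tavory2026}.
Conditions (N1) and (N2) are the two clauses of their nondegeneracy on knot
intervals, the second in contrapositive form.

\section{Fisher Nulls}
\label{sec:nulls}

\subsection{Exact edge rank}

Let $e_1,\ldots,e_G$ be the standard basis of $\R^G$.

\begin{theorem}[Exact edge rank~\cite{tavory2026}]
\label{thm:rank}
Under (L), (N1) and (N2), a vector $a\in\R^G$ lies in $\ker\FIM$ if and only
if $a_i=0$ for every exposed atom~$i$.  Consequently $e_i\in\ker\FIM$ if and
only if $\rho_i=0$,
\begin{align*}
\ker\FIM&=\operatorname{span}\{e_i:\rho_i=0\},\\
\rank\FIM&=\#\{i:\rho_i>0\},
\end{align*}
and $\FIM$ is nonsingular if and only if all atoms are exposed.
\end{theorem}

\begin{proof}
Put $\xi=s(Y;\eta)W$.  By the chain rule, $S_i=\xi\,b_i(H)$.  Since
$\E[\xi^2\mid X]=w(\eta)W^2$, definition~\eqref{eq:nu} reads
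$\nu(B)=\E[\xi^2\mathbf 1\{H\in B\}]$, so
\begin{equation}
\label{eq:event}
\nu(B)>0\iff\Prob\{\xi\ne0,\ H\in B\}>0.
\end{equation}

If $\rho_i=0$, then \eqref{eq:event} with $B=\supp b_i$ gives $S_i=0$ almost
surely, so column $i$ of $\FIM$ is zero.  Hence $\FIM a=0$ whenever $a$
vanishes on the exposed atoms.

Suppose instead that $a_i\ne0$ for an exposed atom $i$.  Let
$g=\sum_ja_jb_j$, and take $J$ for this atom from (N1).  By (L), $g$ is not
identically zero on $J$, so $\nu(\{g\ne0\})>0$ by (N2).  By~\eqref{eq:event},
$a^\top S=\xi\,g(H)$ is nonzero with positive probability.  Thus
$a^\top\FIM a=\E[(a^\top S)^2]>0$, and $\FIM a\ne0$.
\end{proof}

\medskip

A score that is zero almost surely also has a zero column in the Fisher matrix
of the whole network.  The null directions of Theorem~\ref{thm:rank} are
therefore null for that matrix too, with no further argument.

\subsection{Comparison with the Gram proof}

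Table~\ref{tab:steps} lists the steps of both proofs, counted from the
definitions.  Two choices account for the difference.

First, we never integrate against $\nu$.  We evaluate it only on sets, where
its definition applies as written.  This removes the formula
$\int f\,d\nu=\E[w(\eta)W^2f(H)]$ and the Gram representation built on it.

Second, we find the null vectors as combinations of zero columns, so we never
pass from $a^\top\FIM a=0$ back to $\FIM a=0$.  That property of positive
semidefinite matrices underlies the kernel criterion
of~\cite[Prop.~3]{tavory2026}.  We need only that $a^\top\FIM a\ne0$ implies
$\FIM a\ne0$, which is true of every square matrix.

\begin{table}[t]
\centering
\caption{Steps from the definitions to Theorem~\ref{thm:rank}.}
\label{tab:steps}
\begin{tabular}{@{}lll@{}}
\toprule
Step & In~\cite{tavory2026} & Here \\
\midrule
Chain rule & Props.~2, 3 & kept \\
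Matrix Fisher identity & Prop.~2 & one scalar moment \\
Change of measure & Prop.~3 & not needed \\
Gram representation & Prop.~3 & not needed \\
Two-sided kernel criterion & Prop.~3 & not needed \\
Use of (L), (N1), (N2) & Appendix & kept \\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for Other Losses and Inputs}
\label{sec:consequences}

Neither result in this section is needed for Theorem~\ref{thm:rank}.  The
first records that the observation model served only to identify~$\xi$.

\begin{proposition}[Arbitrary losses]
\label{prop:loss}
Let the network have any number of outputs, and let $(X,Y)$ have any law.  Let
$\ell$ be a real function of the outputs and $Y$ such that
$\xi=\partial\ell/\partial u$ exists almost surely.  Define
$S_i=\partial\ell/\partial\theta_i$, $\FIM=\E[SS^\top]$, and
$\nu(B)=\E[\xi^2\mathbf 1\{H\in B\}]$.  If $\FIM$ is finite, then
Theorem~\ref{thm:rank} holds for this $\FIM$ and~$\nu$.
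\end{proposition}

\begin{proof}
Again $S_i=\xi\,b_i(H)$, and \eqref{eq:event} follows from the definition
of~$\nu$.  The last two paragraphs of the proof of Theorem~\ref{thm:rank} use
nothing else about the model.
\end{proof}

\medskip

Take $\ell$ to be the log-likelihood.  Drawing $Y$ from the model gives the
Fisher block of a network with vector outputs, such as a softmax classifier.
Drawing $(X,Y)$ from a data set gives the empirical Fisher block.  In each
case the exposures and hypotheses refer to the corresponding~$\nu$.

\bigskip

For the second result we use the classical fact that the B-splines of a given
degree and knot sequence that are active on a knot interval are linearly
independent on it~\cite{deBoor1978,schumaker2007}.

\begin{proposition}[No point masses]
\label{prop:diffuse}
Let the atoms be the B-splines of one degree on a finite knot sequence, with
or without one SiLU atom.  If $\nu$ has no point masses, in particular if the
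law of $H$ has none, then the conclusions of Theorem~\ref{thm:rank} hold.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:rank} uses knot intervals only through (L),
(N1) and (N2).  We may therefore add to them the two open half-lines outside
the knots, and verify the three conditions for this finite family.

Apart from finitely many knots, $\supp b_i$ lies in the union of the intervals
on which $b_i$ is active.  The knots are $\nu$-null, which gives (N1).  A
combination $g$ of atoms is real analytic on each interval $J$.  Unless it is
identically zero there, it has at most countably many zeros in $J$, so
$\nu(J\cap\{g\ne0\})=\nu(J)$.  This gives (N2).

For (L), the active B-splines are independent polynomials on $J$, so it
remains to see that SiLU is not a polynomial on $J$.  We argue as
in~\cite{tavory2026}.  The function $z/(1+e^{-z})$ is analytic on $\R$, so if
it agreed with a polynomial on $J$ it would do so everywhere.  But no nonzero
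polynomial tends to $0$ at $-\infty$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\subsection{Conclusion}
The kernel of an edge's Fisher block is determined by where the edge input
falls when the backpropagated score $\xi$ is nonzero.  An unexposed atom gives
a zero column.  Under the hypotheses of Tavory and Feder, any direction
involving an exposed atom has a nonzero score with positive probability.
These two observations prove their theorem.

\subsection{Related Work}
Theorem~\ref{thm:rank}, its hypotheses, and the notions of effective measure
and exposure are due to Tavory and Feder~\cite{tavory2026}.  So is the step
that selects a knot interval and applies independence and nondegeneracy on it,
which we use in contrapositive form.  Factoring a score into a backpropagated
derivative and an input feature is standard.  It is, for example, the starting
point of Kronecker-factored curvature approximations~\cite{martens2015}.
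Deciding whether a Fisher matrix is singular through linear independence of
derivatives is also classical, and Fukumizu~\cite{fukumizu1996} did so for
multilayer perceptrons.  Our contribution is to apply these two devices
directly to the edge scores.  When $\nu$ has finite support and the atoms are
B-splines, the rank question is one about collocation matrices.  These are the
subject of the Schoenberg-Whitney theorem~\cite{schoenberg1953,deBoor1978};
see~\cite{tang2026} for a recent treatment of the rectangular case.

\subsection{Limitations and Open Questions}
The original proof is already elementary, and the gain here is modest in
absolute terms.  We remove its intermediate results, but we do not replace its
use of the three hypotheses.  That use takes two sentences and invokes each
hypothesis once, and Appendix~\ref{app:examples} shows that none of the three
can be dropped.  The Gram representation remains useful for the nonzero
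eigenvalues, on which our argument is silent.

The theorem also concerns a single edge.  Edges entering the same node share
the factor $\xi$, and their scores can cancel.  If two such edges can
represent constants on their inputs, raising one and lowering the other by the
same constant is a null direction, even when every atom is exposed.  We do not
characterize null directions that involve several edges.

\appendices
\section{Each hypothesis is needed}
\label{app:examples}

Consider a network with one edge and Gaussian noise of unit variance, so that
$H=X$, $W=w=1$, and $\nu=P_X$.  Take the linear B-splines $b_1(z)=1-z$ and
$b_2(z)=z$ on $[0,1]$, extended by zero.  The only knot interval is $(0,1)$.
In each example below all atoms are exposed, exactly one hypothesis fails, and
$\FIM$ is singular.  The last two are small instances
of~\cite[Examples~7 and~8]{tavory2026}.

\begin{example}[Mass at a knot]
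Let $X=0$ almost surely.  Both supports contain $0$, so $\rho_1=\rho_2=1$.  The
knot interval has measure zero, so (N1) fails and (N2) is vacuous, while (L)
holds.  Here $\FIM=\diag(1,0)$.
\end{example}

\begin{example}[One interior point]
Let $X=1/2$ almost surely.  Then (L) and (N1) hold.  The function $b_1-b_2$
vanishes at $1/2$, so (N2) fails and $(1,-1)\in\ker\FIM$.
\end{example}

\begin{example}[A redundant atom]
Let $X$ be uniform on $[0,1]$, and add the atom $b_3\equiv1$.  Then (N1) and
(N2) hold.  Since $b_1+b_2=b_3$ on $[0,1]$, (L) fails and
$(1,1,-1)\in\ker\FIM$.
\end{example}

\end{document}
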